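# A Short Proof for the Extrinsic Mean of Brownian and Inverse Invariant Lévy Distributions on Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

***Abstract*—Said and Manton showed that the location parameter $g$ of a Brownian distribution on a compact Lie group is its unique extrinsic mean, for any injective unitary representation. They extended this to marginals of inverse invariant Lévy processes. This paper gives a short proof of both results. Cutting the process at time $1/2$ turns the cost function into the mean squared distance between two independent random matrices. Their variances do not depend on the candidate point, and their means agree only when that point is $g$. Polar decomposition and the generator of a general Lévy process are not needed. Inverse invariance is used only at time $1/2$. An example shows that assuming it only at time $1$, as in the printed statement of the Lévy result, is insufficient. The argument also yields consistency of the sample extrinsic mean. For processes which are inverse invariant at all times, it extends to bi-invariant distances which embed in a Hilbert space.**

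***Index Terms*—Brownian motion, compact Lie group, extrinsic mean, Lévy process, symmetrization.**

## I. Introduction

This paper is concerned with recovering an element $g$ of a compact Lie group $G$ from the distribution of $Y=gW_1$, where $W$ is a Lévy process started at the identity $e$. Fix a continuous injective homomorphism $U$ from $G$ to the $v\times v$ unitary matrices. An extrinsic mean of $Y$ is a global minimizer over $h\in G$ of

$$F(h)=\mathbb E[d_E^2(h,Y)],\qquad d_E(a,b)=\|U(a)-U(b)\| \tag{1}$$

where $\|\cdot\|$ is the Euclidean (Frobenius) norm. The main results of Said and Manton [1] identify $g$ as the unique extrinsic mean in two situations. Their Proposition 4 treats the Brownian distributions $N_L(g,C)$ and $N_R(g,C)$. Their Proposition 9, as announced in the introduction of [1], treats inverse invariant Lévy processes, that is, those with $W_t\overset d=W_t^{-1}$ for all $t$.

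Both results are proved in Section III. Proposition 1 gives the Lévy case, under the weaker assumption that $\mathbb E[U(W_{1/2})]$ is Hermitian. Its proof rests on two facts: variances of independent random vectors add, and a matrix close to the identity is nonsingular. Proposition 2 gives the Brownian case, for every covariance matrix, by checking this assumption with Itô's formula.

The hypothesis of the Lévy result needs care. The printed statement of [1, Prop. 9] asks only that $W_1$ be inverse invariant. Section IV shows that this version is false. It is the announced version which is proved here.

The last two sections of results are not needed for the main proof. Section V deduces consistency of the sample extrinsic mean. Section VI replaces $d_E$ by any continuous bi-invariant distance which embeds isometrically in a Hilbert space, assuming inverse invariance at all times.

The closest earlier work is [1] itself. Its proof for Lévy processes writes the Fourier coefficients of $W_t$ as matrix exponentials, as in Liao [2], and concludes that they are positive definite. It then decomposes $U$ into irreducible representations and recognizes $U(g)$ as the polar factor of $\mathbb E[U(Y)]$. Finally, it shows that the polar factor is the unique nearest unitary matrix, a property going back to Fan and Hoffman [3]. Manton's primer [4] rederives the Brownian estimation formulae, again through a positive-definite matrix exponential. The survey [5] compares projected means with other means on Lie groups. Of the steps in [1], only the application of Itô's formula in the Brownian case is retained below.

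The ideas which replace the other steps are classical in other settings. On the real line, they are symmetrization by an independent copy and the nonvanishing of infinitely divisible characteristic functions [6]. The variance identity (4) below also underlies the energy distance; see Lyons [7]. The contribution of this paper is to apply these ideas to (1), by cutting the process in half.

## II. Mathematical Background

### A. Lévy and Brownian Processes

A Lévy process in $G$ is a process $W$ with $W_0=e$ and the following properties. For $s<t$, the increment $W_s^{-1}W_t$ is independent of $(W_r)_{r\le s}$ and distributed as $W_{t-s}$. Moreover, $W_t\to e$ in probability as $t\downarrow0$.

Let $X_1,\dots,X_d$ be a basis of the Lie algebra of $G$. Let $B$ be a centered Brownian motion in $\mathbb R^d$ with covariance matrix $C$, which may be singular. A left Brownian process solves the Stratonovich equation

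$$dW_t=\sum_{i=1}^d X_i^L(W_t)\circ dB_t^i \tag{2}$$

where $X_i^L$ is the left invariant vector field defined by $X_i$. This equation has a unique strong solution, with continuous paths. By left invariance, $t\mapsto W_s^{-1}W_{s+t}$ solves it from $e$, driven by $B_{s+t}-B_s$. Thus the solution $W$ started at $e$ is a Lévy process. The solution started at $g$ is $gW$, and $N_L(g,C)$ is the distribution of $gW_1$.

The distribution $N_R(g,C)$ is defined in the same way from the right invariant fields $X_i^R$. Inversion carries $X_i^R$ to $-X_i^L$, and $-B$ is distributed as $B$. Therefore $Y\sim N_R(g,C)$ implies $Y^{-1}\sim N_L(g^{-1},C)$.

### B. Distance and Variance

The Euclidean norm is unchanged by multiplication with a unitary matrix and by Hermitian transposition, denoted $\dagger$. Hence, for $a,b,c\in G$,

$$d_E(a,b)=d_E(ca,cb)=d_E(ac,bc)=d_E(a^{-1},b^{-1}). \tag{3}$$

For a bounded random vector $\xi$ in a Hilbert space, write $\operatorname{Var}\xi=\mathbb E\|\xi-\mathbb E\xi\|^2$. If $\xi$ and $\eta$ are independent, expanding the square gives

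$$\mathbb E\|\xi-\eta\|^2=\|\mathbb E\xi-\mathbb E\eta\|^2+\operatorname{Var}\xi+\operatorname{Var}\eta. \tag{4}$$

## III. Uniqueness of the Extrinsic Mean

For a Lévy process $W$, let $S_t=\mathbb E[U(W_t)]$ and $S=S_{1/2}$. Since $S^\dagger=\mathbb E[U(W_{1/2}^{-1})]$, the matrix $S$ is Hermitian whenever $W_{1/2}$ is inverse invariant. In particular, the following proposition applies to every inverse invariant Lévy process.

*Proposition 1:* Let $W$ be a Lévy process in $G$ for which $S$ is Hermitian, and let $Y=gW_1$. Then $S$ is nonsingular and

$$F(h)-F(g)=\|(U(h)-U(g))S\|^2,\qquad h\in G. \tag{5}$$

Consequently, $g$ is the unique extrinsic mean of $Y$.

*Proof:* Let $P=W_{1/2}$ be the first half of the process and $Q=(W_{1/2}^{-1}W_1)^{-1}$ the inverse of the second half. These are independent, with $\mathbb E[U(P)]=S$ and $\mathbb E[U(Q)]=S^\dagger=S$. Since $W_1Q=P$, right invariance gives $d_E(h,Y)=d_E(hQ,gP)$. By (4),

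$$F(h)=\|U(h)S-U(g)S\|^2+\operatorname{Var}U(hQ)+\operatorname{Var}U(gP).$$

As $U(h)$ is unitary, $\operatorname{Var}U(hQ)=\operatorname{Var}U(Q)$ does not depend on $h$. This proves (5).

Cutting $W_{1/2}$ into $n$ independent increments gives $S=(S_{1/(2n)})^n$. By bounded convergence, $S_{1/(2n)}$ tends to the identity matrix, so it is nonsingular for large $n$. Hence $S$ is nonsingular. The right-hand side of (5) therefore vanishes only if $U(h)=U(g)$, that is, only if $h=g$. ■

*Proposition 2:* If $Y\sim N_L(g,C)$ or $Y\sim N_R(g,C)$, then $g$ is the unique extrinsic mean of $Y$.

*Proof:* Let $W$ solve (2) from $e$. The matrices $\tilde X_i=\frac{d}{ds}U(\exp sX_i)|_{s=0}$ are skew-Hermitian, and $X_i^LU=U\tilde X_i$. Itô's formula gives

$$dU(W_t)=U(W_t)\Big[\sum_i\tilde X_i\,dB^i_t+A\,dt\Big],\qquad A=\frac12\sum_{i,j}C_{ij}\tilde X_i\tilde X_j.$$

The matrix $A$ is Hermitian because $C$ is real and symmetric. The stochastic integral has a bounded integrand, so taking expectations gives $\frac{d}{dt}S_t=S_tA$. Thus $S=e^{A/2}$ is Hermitian, and Proposition 1 applies to $N_L(g,C)$.

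If $Y\sim N_R(g,C)$, apply this result to $Y^{-1}\sim N_L(g^{-1},C)$ and use $d_E(h,Y)=d_E(h^{-1},Y^{-1})$. ■

This completes the proof of both main results of [1].

Formula (5) has an algebraic counterpart in the trace computation of [1, Lemma 2]. Suppose $Y=gZ$, where $R=\mathbb E[U(Z)]$ is already known to be Hermitian and strictly positive definite. Then (5) holds with $S=R^{1/2}$, since both sides expand to $2\operatorname{tr}R-2\operatorname{Re}\operatorname{tr}[U(h)^\dagger U(g)R]$. So (5) is available in every case where the argument of [1] is valid. In Proposition 1, the process itself supplies a square root of $R$, and positive definiteness never has to be established.

## IV. Example: Inverse Invariance on $SU(2)$

This section shows that the assumption at time $1/2$ cannot be moved to time $1$. Take $G=SU(2)$, let $U$ be the identity representation, and consider the deterministic Lévy process

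$$W_t=\begin{bmatrix}e^{i\pi t}&0\\0&e^{-i\pi t}\end{bmatrix}.$$

Here $W_1=-I$ equals its own inverse, so the printed hypotheses of [1, Prop. 9] hold. However, $Y=gW_1=-g$, whose unique extrinsic mean is $-g$.

The step of [1] which fails is the assertion that a Hermitian matrix of the form $e^A$ is positive definite. In the example, $A=\operatorname{diag}(i\pi,-i\pi)$. The assertion is correct when $A$ itself is Hermitian, as it is for inverse invariant processes [2, Prop. 1].

Inverse invariance of $W_1$ alone does give a conclusion at time $2$. Proposition 1, applied to $t\mapsto W_{2t}$, shows that $g$ is the unique extrinsic mean of $gW_2$.

## V. Consistency of the Sample Extrinsic Mean

Identity (5) shows that $F$ grows quadratically away from $g$. The usual comparison of empirical and population cost functions turns this into a rate of convergence. The result corresponds to [1, Prop. 5], which is proved there through perturbation bounds for the polar decomposition.

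Let $Y_1,\dots,Y_N$ be independent copies of $Y$. Write $M=\mathbb E[U(Y)]$ and $M_N=\frac1N\sum_nU(Y_n)$. Let $g_N$ be any measurable minimizer over $G$ of $h\mapsto\sum_nd_E^2(h,Y_n)$.

*Proposition 3:* Under the assumptions of Proposition 1, let $k>0$ be the smallest eigenvalue of $S^2$. Then $g_N\to g$ almost surely and

$$\mathbb E[d_E^2(g_N,g)]\le\frac{4v}{k^2N}.$$

*Proof:* Use the scalar product $\langle K,L\rangle=\operatorname{Re}\operatorname{tr}(K^\dagger L)$, and let $D=U(g_N)-U(g)$. All unitary matrices have squared norm $v$, so for $y\in G$,

$$d_E^2(g_N,y)-d_E^2(g,y)=-2\langle D,U(y)\rangle.$$

Averaging $y$ over the sample gives $\langle D,M_N\rangle\ge0$. Integrating $y$ against the distribution of $Y$ and using (5) gives $-2\langle D,M\rangle=\|DS\|^2\ge k\|D\|^2$. Therefore

$$k\|D\|^2\le2\langle D,M_N-M\rangle\le2\|D\|\,\|M_N-M\|$$

and so $d_E(g_N,g)\le2\|M_N-M\|/k$. The claims follow from the strong law of large numbers and from $\mathbb E\|M_N-M\|^2\le v/N$. ■

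## VI. Validity for Other Distances

The idea of Section III does not depend on matrices. Let $\Phi$ be a continuous injective map from $G$ to a real Hilbert space, and let $\rho(a,b)=\|\Phi(a)-\Phi(b)\|^2$. Assume that $\rho$ is bi-invariant:

$$\rho(a,b)=\rho(ca,cb)=\rho(ac,bc),\qquad a,b,c\in G.$$

The role of nonsingularity of $S$ is now played by repeated halving of time.

*Proposition 4:* Let $\rho$ be as above, and let $W$ be a Lévy process with $W_t$ inverse invariant for all $t$. Then $g$ is the unique minimizer of $h\mapsto\mathbb E[\rho(h,gW_1)]$.

*Proof:* By left invariance, assume $g=e$. Write $F_t(h)=\mathbb E[\rho(h,W_t)]$ and $m_t(h)=\mathbb E[\Phi(hW_t)]$. The variables $P=W_t$ and $Q=W_{2t}^{-1}W_t$ are independent copies of $W_t$. By (4) and left invariance,

$$\operatorname{Var}\Phi(hW_t)=\tfrac12\mathbb E[\rho(hP,hQ)]=\tfrac12\mathbb E[\rho(P,Q)].$$

Call this quantity $c_t$; it does not depend on $h$. Right invariance, inverse invariance and (4) give

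$$F_{2t}(h)=\mathbb E[\rho(hQ,P)]=\|m_t(h)-m_t(e)\|^2+2c_t \tag{6}$$

$$F_t(h)=\mathbb E[\rho(h,W_t^{-1})]=\mathbb E[\rho(hW_t,e)]=\|m_t(h)-\Phi(e)\|^2+c_t. \tag{7}$$

If $F_{2t}(h)\le F_{2t}(e)$, then (6) forces $m_t(h)=m_t(e)$, and (7) gives $F_t(h)=F_t(e)$. By induction, $F_1(h)\le F_1(e)$ implies $F_t(h)=F_t(e)$ for $t=1/2,1/4,\dots$. Letting $t\to0$ along this sequence gives $\rho(h,e)=0$, so $h=e$. ■

Proposition 4 applies to the solution of (2) started at $e$. Indeed, the computation in Proposition 2 gives $\mathbb E[U(W_t^{-1})]=\mathbb E[U(W_t)]$ for every finite-dimensional unitary representation, injective or not. Matrix elements of these representations span a dense subspace of $C(G)$, by the Peter–Weyl theorem, so $W_t$ is inverse invariant.

Two choices of $\rho$ are of interest. First, Schoenberg [8] showed that for $0<p\le2$, Euclidean space with the distance $\|x-y\|^{p/2}$ embeds isometrically in a Hilbert space. One may therefore take $\rho=d_E^{\,p}$. The case $p=1$ shows that $g$ is also the unique extrinsic median.

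Second, identify $SU(2)$ with the unit sphere in $\mathbb R^4$, carrying its uniform probability measure. Let $\Phi(a)\in L^2$ be the indicator function of the hemisphere centered at $a$. Then $\pi\rho$ is the bi-invariant geodesic distance, an embedding associated with Lévy's Brownian motion on the sphere (see [9]). Thus, on $SU(2)$, the point $g$ is the unique intrinsic median.

## VII. Conclusion

For Brownian distributions and for inverse invariant Lévy processes, uniqueness of the extrinsic mean follows from one variance identity, applied to the two halves of the process. The same identity gives consistency and extends to bi-invariant distances which embed in a Hilbert space. The argument relies on such an embedding, and no claim is made about the intrinsic mean, which minimizes the squared Riemannian distance.
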